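\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\newtheorem*{rem*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}

\title{A Capacity Criterion for Unbounded Concave Markov Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a necessary and sufficient condition for a nonlinear multisector dynamic program with unbounded reward to have finite value. Shocks follow a finite irreducible Markov chain, and the future is discounted in the long run. The technology is convex, has free disposal and at most linear growth, and can convert goods into one another at a bounded proportional loss. The reward is any nonnegative, continuous, increasing, concave function of wealth and consumption. The condition is the convergence of a series in which the technology enters through one sequence of numbers, its capacities. When geometric growth is feasible, the value function equals the value of a static allocation problem up to factors that depend neither on the reward nor on the level of wealth. The classical weighted supremum norm condition can be met exactly when an associated series passes the root test. For one-sector growth with regime switching, the criterion is an explicit integral built from a family of spectral radii.

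\medskip

\textbf{Keywords:} Capacity, dynamic programming, Harnack inequality, multisector growth, spectral radius, weighted supremum norm.
\end{abstract}

\section{Introduction}

A dynamic program with an unbounded reward may have infinite value. The usual way to exclude this, due to Lippman \cite{Lippman} and Wessels \cite{Wessels}, is to find a weight function $\kappa>0$ that dominates the reward and satisfies
\begin{equation}
\sup_{x}\sup_{a}\frac{\E[\beta\kappa(x')\mid x,a]}{\kappa(x)}<1, \label{eq:wessels}
\end{equation}
where $x$ is the state, $a$ a feasible action, $x'$ the next state, and $\beta$ the discount factor. For programs driven by a finite Markov chain, Toda \cite{Toda} uses the Perov contraction theorem to replace \eqref{eq:wessels} by the condition that a nonnegative matrix of discounted growth rates has spectral radius less than one. He also shows that this condition is almost necessary in the savings problem with power utility and no income.

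This raises the question of where the boundary of solvability lies in general. The question is an old one in growth theory. The available conditions compare the discount factor with an asymptotic growth rate of the technology and an exponent of the utility function \cite{McFadden,BrockGale,JonesManuelli,AlvarezStokey,LeVanMorhaim}, and in linear multisector models such a condition is again almost necessary \cite{FGS}. Exact answers are known in models with special structure. These include power utility with regime switching \cite{GHH} or with transaction costs \cite{CSZ}; for the Black--Scholes market, an integral condition on marginal utility appears in \cite{KLSS}. In all three the technology has constant returns. I am not aware of an exact condition for a nonlinear technology with several goods and a general reward.

This paper provides one. The shocks form a finite irreducible Markov chain, and the future is discounted in the long run. The technology is convex, with free disposal and at most linear growth, and any good can be turned into any other at a bounded proportional loss, possibly with a delay. The reward $u(w,c)\ge 0$ is a continuous, increasing, concave function of wealth $w$ and the consumption vector $c$. No homogeneity or smoothness is assumed.

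Let $G$ bound the one-period growth factor and let $\one$ be the vector of ones. Define the \emph{capacity} $q_n$ as the largest expected discounted time that the economy, started from $\one$, can spend with a stock of size at least $G^n$. It is the value of a bounded program and does not involve $u$. The main result (Theorem \ref{thm:main}) is that, if geometric growth is feasible, the value at a stock of size $G^m\ge 1$ is
\begin{equation}
\frac{1}{q_m}\sup\left\{\sum_{n\ge m}q_n\,u(G^n,a_nG^n\one): a_n\ge 0,\ \sum_{n\ge m}a_n\le 1\right\} \label{eq:intro}
\end{equation}
up to constant factors independent of $u$ and $m$. Thus the stochastic multisector problem reduces to dividing one cake among the orders of magnitude of wealth.

It follows that the value is finite if and only if a certain series converges. Except in one knife-edge case, convergence also yields an optimal policy and a sharp uniqueness class for the Bellman equation (Theorem \ref{thm:solve}). The contraction method has a precise place in this picture: a weight satisfying \eqref{eq:wessels} exists if and only if $\sum_nq_nu(G^n,G^n\one)$ passes Cauchy's root test (Proposition \ref{prop:root}).

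As an application, I compute the capacities for multisector models with asymptotically constant returns and for the one-sector model with regime switching. In the latter, they are determined by the spectral radii of matrices like Toda's, one for each level of wealth. An example shows that the asymptotic technology does not determine whether the value is finite. Hence no condition on asymptotic growth rates alone can be exact.

\section{Capacities}\label{sec:capacity}

This section describes the technology and studies how fast it lets wealth grow. For $x\in\R_+^d$, let $|x|=\max_ix_i$, so that $x\le|x|\one$. Vector inequalities are entry-wise, ``increasing'' is meant weakly, and $\rho$ denotes the spectral radius.

The regime $z_t$ is a Markov chain on a finite set $\sZ$ with transition matrix $P$. The discount factor between regimes $z$ and $z'$ is $\beta(z,z')>0$. Let $D_t=\prod_{s<t}\beta(z_s,z_{s+1})$, with $D_0=1$ and $D_\infty=0$.

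\begin{asmp}\label{asmp:P}
$P$ is irreducible, and $B_0\coloneqq(P(z,z')\beta(z,z'))$ satisfies $\rho(B_0)<1$.
\end{asmp}

By the Gelfand formula, there are $M\ge1$ and $\sigma\in(0,1)$ such that
\begin{equation}
\E_z\sum_{t\ge j}D_t\le M\sigma^j\quad\text{for all $z$ and $j\ge0$.} \label{eq:gelfand}
\end{equation}

The technology in regime $z$ is a set $F(z)$ of pairs $(k,y)$. Here $k\in\R_+^d$ is the input and $y=(y_{z'})_{z'\in\sZ}$ lists the output $y_{z'}\in\R_+^d$ in each next regime.

\begin{asmp}\label{asmp:F}
There are a number $G\ge2$ and a primitive nonnegative $d\times d$ matrix $A$ such that the following hold for each $z$.
\begin{enumerate}[(a)]
\item (Convexity) $F(z)$ is closed, convex, and contains $0$.
\item (Free disposal) If $(k,y)\in F(z)$, $k'\ge k$, and $0\le y'\le y$, then $(k',y')\in F(z)$.
\item (Linear bound) If $(k,y)\in F(z)$, then $|y_{z'}|\le G\max\{1,|k|\}$ for all $z'$.
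\item (Convertibility) If $(k,y)\in F(z)$ and $e\in\R_+^d$, then $(k+e,(y_{z'}+Ae)_{z'})\in F(z)$.
\end{enumerate}
\end{asmp}

Primitivity means that for some $K\ge1$, all entries of $A^t$ are positive whenever $t\ge K$. The entries may be arbitrarily small. For instance, (d) holds if goods can be stored and exchanged at proportional costs. Both assumptions are maintained throughout.

A \emph{plan} from $(x,z)$ is a process $(x_t,c_t,y_t)$ adapted to the regimes, with $(x_0,z_0)=(x,z)$ and
\begin{equation*}
0\le c_t\le x_t,\qquad (x_t-c_t,y_t)\in F(z_t),\qquad x_{t+1}=y_{t,z_{t+1}}.
\end{equation*}
Convex combinations of plans with the same initial regime are plans, and so is a plan multiplied by a number in $[0,1]$. For a nonnegative process $\xi_t$ and events $E_t$, write
\begin{equation*}
\mu[\xi_t;E_t]\coloneqq\E\sum_{t\ge0}D_t\xi_t1_{E_t},\qquad \mu[E_t]\coloneqq\mu[1;E_t].
\end{equation*}
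For an integer $n$, define the shell $\sX_n=\{x:G^n\le|x|<G^{n+1}\}$, the passage time $\tau_n=\inf\{t:|x_t|\ge G^n\}$, and
\begin{equation*}
Q_n(x,z)\coloneqq\sup_{\text{plans from }(x,z)}\mu[|x_t|\ge G^n],\qquad q_{m,n}\coloneqq\max_zQ_n(G^m\one,z).
\end{equation*}
We call $q_n\coloneqq q_{0,n}$ the $n$-th \emph{capacity}. The \emph{critical exponent} $\theta$ is defined by
\begin{equation*}
G^{-\theta}=\limsup_{n\to\infty}q_n^{1/n}.
\end{equation*}
Starting from $\one$ we have $\tau_n\ge n$, so $\theta\in(0,\infty]$ by \eqref{eq:gelfand}. We say that \emph{geometric growth is feasible} if $\theta<\infty$. This holds if some plan from $\one$ grows geometrically along one regime path whose transitions have positive probability. If $\theta=\infty$, the classical contraction argument applies to every reward considered below (Proposition \ref{prop:root}).

We record three elementary facts. Dividing a plan by $G$ gives
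\begin{equation}
q_{m+1,n+1}\le q_{m,n}\quad\text{for all integers $m,n$.} \label{eq:scale}
\end{equation}
By \eqref{eq:gelfand}, every plan satisfies
\begin{equation}
\E D_{\tau_n}\le\mu[|x_t|\ge G^n]\le M\E D_{\tau_n}. \label{eq:hit}
\end{equation}
Finally, if $0\le m\le n$ and $|x_0|\le G^{m+1}$, then $|x_{\tau_m}|\le G^{m+1}$ by the linear bound, so
\begin{equation}
\mu[|x_t|\ge G^n]\le q_{m+1,n}\E D_{\tau_m}. \label{eq:sub}
\end{equation}
In particular, $q_n\le q_mq_{m+1,n}$.

Define the Bellman operator without reward by
\begin{equation*}
(T_0f)(x,z)\coloneqq\sup_{y:(x,y)\in F(z)}\sum_{z'}B_0(z,z')f(y_{z'},z').
\end{equation*}
Call $f:\R_+^d\times\sZ\to[0,\infty]$ \emph{excessive} if it is increasing in $x$ and $T_0f\le f$. Each $Q_n$ is excessive. If $f$ is excessive, then optional stopping gives $f(x_0,z_0)\ge\E[D_\tau f(x_\tau,z_\tau)]$ for every plan and stopping time $\tau$, where the integrand is zero on $\{\tau=\infty\}$. Write $\bar f_m=\max_zf(G^m\one,z)$.

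Below, $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Unless stated otherwise, $C$ depends only on the objects in Assumptions \ref{asmp:P} and \ref{asmp:F}.

\begin{lem}[Harnack inequality]\label{lem:harnack}
Suppose $\theta<\infty$. If $f$ is excessive, $m$ is an integer, and $|x|\ge G^m$, then $f(x,z)\gtrsim\bar f_{m+1}$. Consequently $f(x,z)\asymp\bar f_m\asymp\bar f_{m+1}$ for $x\in\sX_m$.
\end{lem}

\begin{proof}
Fix $j\ge0$. By \eqref{eq:scale}, $q_{m,m+j}$ decreases in $m$ to a limit $\ell_j$. Iterating $q_{m+j+1}\le q_mq_{m+1,m+1+j}$ gives $\limsup_n q_n^{1/n}\le\ell_j^{1/(j+1)}$. Therefore
\begin{equation}
q_{m,m+j}\ge G^{-(j+1)\theta}\quad\text{for all integers $m$ and $j\ge0$.} \label{eq:growth}
\end{equation}

For each pair $z,z'$, there is $t\ge K$ with $B_0^t(z,z')>0$. Using the activity $A$ for $t$ periods gives $f(x,z)\ge B_0^t(z,z')f(A^tx,z')$. Since $A^t$ has positive entries, there are $\eta>0$ and an integer $J\ge0$, independent of $f$ and $m$, such that
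\begin{equation}
|x|\ge G^m\implies f(x,z)\ge\eta\bar f_{m-J}. \label{eq:weak}
\end{equation}
Now start from $G^{m-J}\one$ and stop at $\tau_{m+J+1}$. By \eqref{eq:hit} and \eqref{eq:weak},
\begin{equation*}
\bar f_{m-J}\ge M^{-1}q_{m-J,m+J+1}\,\eta\bar f_{m+1}.
\end{equation*}
The claim follows from \eqref{eq:growth} and \eqref{eq:weak}.
\end{proof}

The next lemma shows that the single sequence $(q_n)$ describes growth between any two levels of wealth.

\begin{lem}\label{lem:mult}
Suppose $\theta<\infty$ and $0\le m\le n$. Then
\begin{enumerate}
\item\label{item:ratio} $Q_n(x,z)\asymp q_{m,n}\asymp q_{m+1,n}\asymp q_n/q_m$ for $x\in\sX_m$,
\item\label{item:decay} $G^{-\theta(n-m)}\lesssim q_n/q_m\lesssim\sigma^{n-m}$,
\item\label{item:mono} $q_n\bar f_n\lesssim q_m\bar f_m$ for every excessive $f$.
\end{enumerate}
\end{lem}

\begin{proof}
Stopping at $\tau_n$ and using \eqref{eq:hit} and Lemma \ref{lem:harnack}, we get $\bar f_m\gtrsim q_{m,n}\bar f_n$ for excessive $f$. With $f=Q_n$ and the indices $(0,m)$ in place of $(m,n)$, this reads $q_n\gtrsim q_mq_{m,n}$. On the other hand, $q_n\le q_mq_{m+1,n}$. Lemma \ref{lem:harnack} applied to $Q_n$ now gives \ref{item:ratio}, and \ref{item:mono} follows. The first inequality in \ref{item:decay} follows from \eqref{eq:growth}. The second follows from \eqref{eq:gelfand}, because $\tau_n\ge n-m$ when $x_0=G^m\one$.
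\end{proof}

Capacities can be computed by guessing a weight function. Whereas \eqref{eq:wessels} asks for a discounted growth factor below one, we ask for a factor equal to one up to summable errors. In the next proposition, constants may also depend on $\Psi$, $(\Phi_n)$, and $(\omega_n)$.

\begin{prop}\label{prop:verify}
Suppose $\theta<\infty$. Let $0<\Phi_n\uparrow\infty$ and let $\omega_n\ge0$ be summable. Let $\Psi(x,z)\ge0$ be bounded on bounded sets, with $\Psi\asymp\Phi_n$ on $\sX_n$ for $n\ge0$.
\begin{enumerate}
\item\label{item:upper} If $T_0\Psi\le\Psi+\omega_n\Phi_n$ on $\sX_n$ for all $n\ge0$, then $q_n\lesssim1/\Phi_n$.
\item\label{item:lower} If $T_0\Psi\ge\Psi-\omega_n\Phi_n$ on $\sX_n$ for all $n\ge0$, then $q_n\gtrsim1/\Phi_n$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $g_n=q_n\Phi_n>0$. Both $\Psi$ and $T_0\Psi$ are bounded on $\{|x|<1\}$.

\ref{item:upper} For a plan from $\one$, summing the one-period inequalities up to $\tau_N$ gives
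\begin{equation*}
\E[D_{\tau_N}\Psi(x_{\tau_N},z_{\tau_N})]\le C+\sum_{n=0}^{N-1}\omega_n\Phi_n\,\mu[x_t\in\sX_n].
\end{equation*}
Taking the supremum over plans, we obtain $g_N\lesssim1+\sum_{n<N}\omega_ng_n$. By Gronwall's inequality, $(g_N)$ is bounded.

\ref{item:lower} We may assume $\omega_n>0$. Start from $G^m\one$, never consume, and on $\sX_n$ choose $y$ to attain $T_0\Psi$ within $\omega_n\Phi_n$. Sum the one-period inequalities up to $\tau_N$, where $N>m$. No term remains from $\{\tau_N=\infty\}$, because $\Psi$ is bounded before $\tau_N$ and $\E D_t\to0$. By Lemma \ref{lem:mult}\ref{item:ratio},
\begin{equation*}
\Phi_m\lesssim\frac{g_N}{q_m}+\sum_{n=m}^{N-1}\omega_n\frac{g_n}{q_m}+\Bigl(1+\max_{n<m}\omega_n\Phi_n\Bigr).
\end{equation*}
The last term is $o(\Phi_m)$. Hence $g_m\le Cg_N+C\sum_{n=m}^{N-1}\omega_ng_n$ whenever $m_0\le m<N$, for some $m_0$. Increase $m_0$ so that $C\sum_{n\ge m_0}\omega_n\le1/2$. Then $\max_{m_0\le m<N}g_m\le2Cg_N$, so $g_N\ge g_{m_0}/(2C)$.
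\end{proof}

\section{Unbounded concave dynamic programming}

\subsection{The dynamic program}

We measure wealth by $w(x)=\frac1d\sum_ix_i$, so that $|x|/d\le w(x)\le|x|$.

\begin{asmp}\label{asmp:u}
The reward $u:\R_+\times\R_+^d\to\R_+$ is continuous, increasing, and concave.
\end{asmp}

Rewards that depend only on consumption are a special case, and a reward that is bounded below can be made nonnegative by adding a constant. Assumption \ref{asmp:u} is maintained from now on. It implies
\begin{equation}
\min\{1,s\}\,u(w,c)\le u(sw,sc)\le\max\{1,s\}\,u(w,c)\quad\text{for $s>0$.} \label{eq:subhom}
\end{equation}
Write $u_t=u(w(x_t),c_t)$. The value function and the Bellman operator are
\begin{align*}
v^*(x,z)&\coloneqq\sup_{\text{plans from }(x,z)}\E\sum_{t\ge0}D_tu_t,\\
(Tv)(x,z)&\coloneqq\sup_{\substack{0\le c\le x\\(x-c,y)\in F(z)}}\Bigl\{u(w(x),c)+\sum_{z'}B_0(z,z')v(y_{z'},z')\Bigr\}.
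\end{align*}
Since the regime histories are countable, no measurability issue arises. By concatenating plans and using monotone convergence, $v^*=Tv^*=\lim_tT^t0$. The function $v^*$ is excessive, and it is concave in $x$ if it is finite.

Let $\phi_n(a)\coloneqq u(G^n,aG^n\one)$ be the reward from consuming the fraction $a$ of wealth $G^n$. The static problem in \eqref{eq:intro} has the value
\begin{equation*}
S_m\coloneqq\sup\Bigl\{\sum_{n\ge m}q_n\phi_n(a_n):a_n\ge0,\ \sum_{n\ge m}a_n\le1\Bigr\}\in[0,\infty].
\end{equation*}

\subsection{Reduction to a static problem}

We can now state the main result.

\begin{thm}\label{thm:main}
Suppose Assumptions \ref{asmp:P} and \ref{asmp:F} hold and $\theta<\infty$. There is a constant $C$ such that, for every reward satisfying Assumption \ref{asmp:u} and all $m\ge0$, $x\in\sX_m$, and $z\in\sZ$,
\begin{equation*}
C^{-1}\frac{S_m}{q_m}\le v^*(x,z)\le C\frac{S_m}{q_m}.
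\end{equation*}
\end{thm}

For the lower bound, we find one accumulation plan that nearly attains many capacities at once, and we skim consumption from it. For the upper bound, we show that a plan must obey the static budget constraint, because whatever it consumes could have been reinvested.

\begin{proof}[Proof of the lower bound]
Fix $N\ge m+K$ and numbers $a_m,\dots,a_N\ge0$ with sum at most one. By Lemma \ref{lem:harnack},
\begin{equation*}
v^*(x,z)\gtrsim v^*(G^m\one,z)\ge\phi_m(1).
\end{equation*}
By \eqref{eq:subhom}, this bounds each of the $K$ terms $(q_n/q_m)\phi_n(a_n)$ with $m\le n<m+K$, up to a constant. It remains to treat the indices in $I=\{m+K,\dots,N\}$.

\emph{Step 1: an accumulation plan.} Choose a plan from $(x,z)$ with $\mu[|x_t|\ge G^N]\ge Q_N(x,z)/2$. By free disposal, we may assume that it never consumes. For $m\le n\le N$, \eqref{eq:sub} and Lemma \ref{lem:mult}\ref{item:ratio} give $q_N/q_m\lesssim(q_N/q_n)\E D_{\tau_n}$. Together with \eqref{eq:hit}, this shows
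\begin{equation*}
\E D_{\tau_n}\asymp q_n/q_m\quad\text{for all $m\le n\le N$.}
\end{equation*}
By the linear bound, $x_{\tau_n}\in\sX_n$, so the finite times among $\tau_m,\dots,\tau_N$ are strictly increasing. For $n\in I$ and $L\ge K$, \eqref{eq:gelfand} and Lemma \ref{lem:mult}\ref{item:decay} give
\begin{equation*}
\E[D_{\tau_n};\tau_n>\tau_{n-K}+L]\le M\sigma^L\E D_{\tau_{n-K}}\lesssim\sigma^Lq_n/q_m.
\end{equation*}
We can therefore fix $L$, independently of $x$, $m$, $n$, and $N$, such that
\begin{equation}
\E[D_{\tau_n};\tau_{n-K}+K\le\tau_n\le\tau_{n-K}+L]\gtrsim q_n/q_m. \label{eq:fast}
\end{equation}

\emph{Step 2: skimming.} For each $n\in I$, set aside $\frac12a_nx_{\tau_{n-K}}$ at date $\tau_{n-K}$, keep it in the activity $A$, and consume the proceeds at $\tau_n$. Formally, with all sums over $n\in I$, let
\begin{gather*}
e_t^n=\tfrac12a_nA^{t-\tau_{n-K}}x_{\tau_{n-K}},\qquad \zeta_t=1-\tfrac12\sum_{n:\tau_{n-K}<t}a_n\ge\tfrac12,\\
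\tilde x_t=\zeta_tx_t+\sum_{n:\tau_{n-K}<t\le\tau_n}e_t^n,\qquad \tilde c_t=\sum_{n:\tau_n=t}e_t^n.
\end{gather*}
Put $e_t=\sum_{n:\tau_{n-K}\le t<\tau_n}e_t^n$. Then $\tilde x_0=x$,
\begin{equation*}
\tilde x_t-\tilde c_t=\zeta_{t+1}x_t+e_t,\qquad \tilde x_{t+1}=\zeta_{t+1}x_{t+1}+Ae_t.
\end{equation*}
Since $\zeta_{t+1}$ is known at date $t$, this is a plan by convexity and convertibility.

On the event in \eqref{eq:fast}, with $\tau_n<\infty$, we have $w(\tilde x_{\tau_n})\ge G^n/(2d)$. We also have $\tilde c_{\tau_n}\gtrsim a_nG^n\one$, because $A^K,\dots,A^L$ have positive entries. By \eqref{eq:subhom}, the reward at $\tau_n$ is then $\gtrsim\phi_n(a_n)$. The dates $\tau_n$ are distinct, so $v^*(x,z)\gtrsim\sum_{n\in I}(q_n/q_m)\phi_n(a_n)$. Taking the supremum over $N$ and $(a_n)$ proves the lower bound.
\end{proof}

\begin{proof}[Proof of the upper bound]
The truncations $\min\{u,j\}$ satisfy Assumption \ref{asmp:u}, have smaller $S_m$, and have value functions that increase to $v^*$. Since our constants will not depend on $u$, we may assume that $u$ is bounded. Then $v\coloneqq v^*$ is bounded and concave, and $b_n\coloneqq q_n\bar v_n\to0$. By Lemma \ref{lem:harnack}, it suffices to show $b_m\lesssim S_m$, and we may assume $b_m>0$.

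\emph{Step 1: the relevant range of wealth.} Choose an initial regime and a plan from $G^m\one$ with lifetime reward at least $\bar v_m/2$. For $N>m$, the expected discounted reward collected from $\tau_N$ on is at most
\begin{equation*}
q_{m,N}\bar v_{N+1}\le C_1b_N/q_m
\end{equation*}
for a constant $C_1\ge1$, by Lemmas \ref{lem:harnack} and \ref{lem:mult}. Let $N$ be the first index after $m$ with $b_N\le b_m/(4C_1)$. Then
\begin{equation}
\frac{b_m}{q_m}\le4\,\mu[u_t;|x_t|<G^N]. \label{eq:quarter}
\end{equation}
By the choice of $N$ and Lemma \ref{lem:mult}\ref{item:mono}, we have $b_n\asymp b_m$ for $m\le n<N$.

\emph{Step 2: the marginal value of wealth.} Let $L\ge1$, $m\le n<N-L$, and $|x'|\le G^{n+K+1}$. By Lemmas \ref{lem:harnack} and \ref{lem:mult}\ref{item:decay},
\begin{equation*}
v(x',z')\lesssim\frac{b_m}{q_n},\qquad v(x'+G^{n+L}\one,z')\gtrsim\frac{b_{n+L}}{q_{n+L}}\gtrsim\sigma^{-L}\frac{b_m}{q_n},
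\end{equation*}
with constants independent of $L$. Fix $L$ so large that these bounds force the second value to exceed the first by at least $b_m/q_n$. This $L$ does not depend on $u$, $m$, or $N$. Concavity gives
\begin{equation}
v(x'+s\one,z')-v(x',z')\ge\frac{s}{G^{n+L}}\frac{b_m}{q_n}\quad\text{for }0\le s\le G^{n+L}. \label{eq:marginal}
\end{equation}

\emph{Step 3: the budget constraint.} At date $t$, the agent could put $c_t$ into the activity $A$ for $K$ periods and otherwise follow the plan. Since $v$ is excessive,
\begin{equation*}
D_tv(x_t,z_t)\ge\E_t[D_{t+K}v(x_{t+K}+A^Kc_t,z_{t+K})].
\end{equation*}
In particular, $\Delta_t\coloneqq D_tv(x_t,z_t)-\E_t[D_{t+K}v(x_{t+K},z_{t+K})]\ge0$. Choose $\delta\in(0,1]$ below all entries of $A^K$, so that $A^Kc_t\ge\delta|c_t|\one$. If $x_t\in\sX_n$ with $m\le n<N-L$, then \eqref{eq:marginal} applies with $x'=x_{t+K}$ and $s=\delta|c_t|$. As $D_{t+K}\gtrsim D_t$, we obtain
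\begin{equation*}
\Delta_t\gtrsim D_t\frac{|c_t|}{G^n}\frac{b_m}{q_n}.
\end{equation*}
On the other hand, telescoping gives
\begin{equation*}
\sum_{t\ge0}\E\Delta_t\le\sum_{t<K}\E[D_tv(x_t,z_t)]\le K\frac{b_m}{q_m}.
\end{equation*}
Hence there is a constant $C_2$ such that the numbers
\begin{equation}
a_n\coloneqq\frac{q_m}{C_2\,q_nG^n}\,\mu[|c_t|;x_t\in\sX_n],\qquad m\le n<N-L, \label{eq:budget}
\end{equation}
have sum at most one.

\emph{Step 4: adding up.} If $x_t\in\sX_n$, then $u_t\le G\phi_n(|c_t|/G^n)$ by \eqref{eq:subhom}. Because $\phi_n$ is nonnegative, increasing, and concave, $\phi_n(s)\le(1+s/a)\phi_n(a)$ for $s\ge0$ and $a>0$. For $m\le n<N-L$, \eqref{eq:budget} therefore gives
\begin{equation*}
\mu[u_t;x_t\in\sX_n]\le G\phi_n(a_n)\Bigl(\mu[x_t\in\sX_n]+C_2\frac{q_n}{q_m}\Bigr)\lesssim\frac{q_n}{q_m}\phi_n(a_n).
\end{equation*}
This also holds if $a_n=0$, since then nothing is consumed in $\sX_n$. Together these shells contribute $\lesssim S_m/q_m$ to \eqref{eq:quarter}.

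There are at most $L$ other shells with $m\le n<N$, and each contributes $\lesssim(q_n/q_m)\phi_n(1)\le S_m/q_m$. The region $|x_t|<G^m$ contributes at most $M\phi_m(1)\le MS_m/q_m$. Thus \eqref{eq:quarter} yields $b_m\lesssim S_m$.
\end{proof}

\subsection{Existence and uniqueness}

Attaching a multiplier $\lambda>0$ to the static constraint turns Theorem \ref{thm:main} into a series test. Let
\begin{equation}
s_n(\lambda)\coloneqq\max_{0\le a\le1}\{q_n\phi_n(a)-\lambda a\},\qquad \lambda^*\coloneqq\inf\Bigl\{\lambda>0:\sum_{n\ge0}s_n(\lambda)<\infty\Bigr\}, \label{eq:series}
\end{equation}
where $\inf\emptyset=\infty$. Define the weight $\kappa(x)=1/q_n$ for $x\in\sX_n$, $n\ge0$, and $\kappa(x)=1/q_0$ for $|x|<1$. Let $\|v\|_\kappa=\sup|v|/\kappa$, and let $\sV_0$ be the space of functions with $\|v\|_\kappa<\infty$ and $v(x,z)/\kappa(x)\to0$ as $|x|\to\infty$.

\begin{thm}\label{thm:solve}
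Suppose Assumptions \ref{asmp:P}--\ref{asmp:u} hold and $\theta<\infty$.
\begin{enumerate}
\item\label{item:finite} If $\lambda^*<\infty$, then $v^*$ is finite everywhere. If $\lambda^*=\infty$, then $v^*(x,z)=\infty$ for all $x\ne0$, and $T$ has no nonnegative real-valued fixed point.
\item\label{item:zero} If $\theta\ne1$, then $\lambda^*$ is either $0$ or $\infty$.
\item\label{item:exist} If $\lambda^*=0$, then an optimal stationary policy exists, $v^*$ is the unique fixed point of $T$ in $\sV_0$, and $\|T^tv-v^*\|_\kappa\to0$ for every $v\in\sV_0$.
\item\label{item:sharp} If $\lambda^*=0$, then $T$ also has a fixed point $v\ne v^*$ with $\|v\|_\kappa<\infty$.
\end{enumerate}
\end{thm}

In particular, when $\theta\ne1$, the value is finite and attained if and only if $\sum_ns_n(1)<\infty$.

\begin{proof}
We first show that $S_m\downarrow\lambda^*$. Clearly $S_m\le\lambda+\sum_{n\ge m}s_n(\lambda)$, so $\lim_mS_m\le\lambda^*$. Conversely, let $\lambda>S_m$. Take finitely many $a_n\in[0,1]$, $n\ge m$, with sum $\alpha$. By concavity,
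\begin{equation*}
\sum_n(q_n\phi_n(a_n)-\lambda a_n)\le\max\{1,\alpha\}S_m-\lambda\alpha\le S_m.
\end{equation*}
Hence $\sum_{n\ge m}s_n(\lambda)\le S_m$, and so $\lambda^*\le\lambda$.

\ref{item:finite} If $\lambda^*<\infty$, then $S_0<\infty$, and $v^*$ is finite by Theorem \ref{thm:main} and monotonicity. If $\lambda^*=\infty$, then every $S_m$ is infinite, so $v^*=\infty$ for $|x|\ge1$. Scaling plans down extends this to all $x\ne0$. A nonnegative fixed point satisfies $v=T^tv\ge T^t0\to v^*$, so it is not real-valued.

\ref{item:zero} If $\theta>1$, then $s_n(\lambda)\le q_nG^n\phi_0(1)$ is summable for all $\lambda$. Let $\theta<1$. By Lemma \ref{lem:mult}\ref{item:decay}, there is $\eta>0$ with $q_{n+j}\ge\eta G^{-j\theta}q_n$ for all $n,j\ge0$. Since $\phi_{n+j}(aG^{-j})\ge\phi_n(a)$,
\begin{equation*}
s_{n+j}(\lambda)\ge\eta G^{-j\theta}s_n\bigl(\lambda G^{-j(1-\theta)}/\eta\bigr).
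\end{equation*}
Thus convergence for one $\lambda$ implies convergence for arbitrarily small $\lambda$.

\ref{item:exist} Since $S_m\to0$, Theorem \ref{thm:main} gives $v^*\in\sV_0$. The functions $H_N\coloneqq Q_N/q_N$ are excessive. By Lemma \ref{lem:mult}\ref{item:ratio}, $1+H_N\asymp\kappa$ on $\{|x|<G^{N+1}\}$, uniformly in $N$. The states reachable from $x_0$ within $t$ periods are bounded, so by taking $N$ large we obtain
\begin{equation}
\E[D_t\kappa(x_t)]\lesssim\kappa(x_0)\quad\text{for every plan and every $t$.} \label{eq:power}
\end{equation}
If $f\in\sV_0$ and $\varepsilon>0$, then $|f|\le\varepsilon\kappa+C_\varepsilon$ for some $C_\varepsilon$. By \eqref{eq:gelfand} and \eqref{eq:power},
\begin{equation}
\lim_{t\to\infty}\sup_{x_0,z_0}\sup_{\text{plans}}\frac{\E[D_t|f(x_t,z_t)|]}{\kappa(x_0)}=0. \label{eq:tail}
\end{equation}
Now $T^tv$ is the value of the $t$-period problem with terminal reward $v$. Therefore \eqref{eq:tail} with $f=v-v^*$ gives $\|T^tv-v^*\|_\kappa\to0$, which implies uniqueness.

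The plans from a given state form a compact set in the product topology, because $F(z)$ is closed and obeys the linear bound. By \eqref{eq:tail} with $f=v^*$, lifetime reward is a uniform limit of continuous finite-horizon sums on this set. So an optimal plan exists, and its first action attains the supremum defining $Tv^*$. Select such an action at every state. Iterating the Bellman equation and using \eqref{eq:tail} shows that this policy is optimal.

\ref{item:sharp} Let $H(x,z)=\limsup_{N\to\infty,\,x'\to x}H_N(x',z)$. Then $1+H\asymp\kappa$, because $q_{n+1}\asymp q_n$. Take $N_j\to\infty$ and $x^j\to x$ that attain the limit superior. Since $H_N=T_0H_N$ on $\{|x|<G^N\}$, for large $j$ there is $y^j$ with $(x^j,y^j)\in F(z)$ and
\begin{equation*}
H_{N_j}(x^j,z)\le\sum_{z'}B_0(z,z')H_{N_j}(y^j_{z'},z')+1/j.
\end{equation*}
A subsequence of $(y^j)$ converges, and $F(z)$ is closed. Hence $H\le T_0H\le TH$. The sequence $T^tH$ is therefore increasing, and it is bounded by $v^*+C\kappa$ by \eqref{eq:power}. As $T$ commutes with increasing limits, the limit is a fixed point. It dominates $H$, so it does not belong to $\sV_0$.
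\end{proof}

\subsection{Discussion}

The next proposition determines the reach of condition \eqref{eq:wessels}. It allows $\theta=\infty$.

\begin{prop}\label{prop:root}
Under Assumptions \ref{asmp:P}--\ref{asmp:u}, the following are equivalent.
\begin{enumerate}
\item\label{item:weight} There are $\hat\kappa:\R_+^d\times\sZ\to(0,\infty)$ and $b\in(0,1)$ with $u(w(x),x)\le\hat\kappa(x,z)$ and $T_0\hat\kappa\le b\hat\kappa$.
\item\label{item:root} $\limsup_{n\to\infty}(q_n\phi_n(1))^{1/n}<1$.
\end{enumerate}
\end{prop}

\begin{proof}
Assume \ref{item:weight} and take $\gamma\in(1,1/b)$. Then $\E\sum_t\gamma^tD_tu_t$ is bounded over all plans from $\one$. Follow any plan until $\tau_n\ge n$, use the activity $A$ for $K$ periods, and consume everything. By \eqref{eq:hit} and \eqref{eq:subhom}, it follows that $\gamma^nq_n\phi_n(1)$ is bounded.

Assume \ref{item:root}. Since $\phi_n(1)\le G^n\phi_0(1)$, we have $\sum_nq_n^{1-\varepsilon}\phi_n(1)<\infty$ for some $\varepsilon\in(0,1)$. Choose $\gamma>1$ with $\gamma^{1/\varepsilon}\rho(B_0)<1$, and let
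\begin{equation*}
\hat\kappa(x,z)=\sup_{\text{plans from }(x,z)}\E\sum_{t\ge0}\gamma^tD_t\bigl(1+u(w(x_t),x_t)\bigr).
\end{equation*}
If $|x|\le G^m$, H\"older's inequality and \eqref{eq:scale} give $\mu[\gamma^t;|x_t|\ge G^{m+n}]\le Cq_n^{1-\varepsilon}$ for $m,n\ge0$. The reward on $\sX_{m+n}$ is at most $G^{m+1}\phi_n(1)$, so $\hat\kappa$ is finite. It satisfies \ref{item:weight} with $b=1/\gamma$.
\end{proof}

If $\theta=\infty$, condition \ref{item:root} holds for every reward, so $v^*$ is finite and $\lambda^*=0$. Thus $v^*$ is finite if and only if $\lambda^*<\infty$, whatever the value of $\theta$.

The hypothesis of \cite[Theorem 3.1]{Toda} implies \ref{item:weight}: multiply the weight there by the vector $(I-B)^{-1}\one$, where $B$ is the coefficient matrix, and by a large constant. Within our class, therefore, that theorem applies only when the root test succeeds. Theorems \ref{thm:main} and \ref{thm:solve} also decide the cases in which the root test is inconclusive. Using the value of a less discounted problem as a weight is an old idea; see van Hee and Wessels \cite{vanHeeWessels}.

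The terminology and the decomposition into shells are borrowed from Wiener's test in potential theory \cite{Wiener}. The distinction between convergence for some $\lambda$ and for all $\lambda$ parallels the role of the dual value function in Kramkov and Schachermayer \cite{KS} and Mostovyi \cite{Mostovyi}. Their conditions, which concern financial markets, require another stochastic optimization problem involving the utility function to have finite value. In \eqref{eq:series}, the reward enters only through scalar maximizations, and the capacities are computed once for all rewards.

\section{Application: optimal growth}

We now compute the capacities in two classes of growth models. In this section, constants may depend on all the data of the model. The first class consists of multisector technologies whose decreasing returns vanish at a summable rate.

\begin{prop}\label{prop:cone}
Let $F^\infty(z)\subset F(z)$ be cones that also satisfy Assumption \ref{asmp:F} and have critical exponent $\theta<\infty$. Suppose there is a summable sequence $\omega_n\ge0$ such that
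\begin{equation*}
(k,y)\in F(z),\ k\in\sX_n,\ n\ge0\implies(k,y/(1+\omega_n))\in F^\infty(z).
\end{equation*}
Then the capacities of $F$ satisfy $q_n\asymp G^{-n\theta}$.
\end{prop}

\begin{proof}
For $F^\infty$, \eqref{eq:scale} is an equality. Lemma \ref{lem:mult}\ref{item:ratio} then gives $q^\infty_{m+n}\asymp q^\infty_mq^\infty_n$, so $q_n^\infty\asymp G^{-n\theta}$ by Fekete's lemma. Since $q_n\ge q_n^\infty$, this proves the lower bound.

Let $Q^\infty(x,z;s)$ be the supremum of $\mu[|x_t|\ge s]$ under $F^\infty$, and let
\begin{equation*}
\Psi(x,z)=\liminf_{s\to\infty}s^\theta Q^\infty(x,z;s).
\end{equation*}
This function is excessive for $F^\infty$ and homogeneous of degree $\theta$. By Lemma \ref{lem:mult}\ref{item:ratio}, $\Psi\asymp|x|^\theta$. Under $F$, we thus have $T_0\Psi\le(1+\omega_n)^\theta\Psi$ on $\sX_n$, and Proposition \ref{prop:verify}\ref{item:upper} gives the upper bound.
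\end{proof}

\begin{rem*}
Suppose $F^\infty$ satisfies convertibility with a positive matrix $A$. Then the displayed hypothesis holds whenever outputs under $F$ exceed outputs feasible under $F^\infty$ by $O(|k|^{1-\varepsilon})$ for some $\varepsilon>0$, since the extra input $\omega_nk$ with $\omega_n=CG^{-n\varepsilon}$ covers the excess. This includes bounded labor income and Cobb--Douglas sectors with decreasing returns.
\end{rem*}

\begin{rem*}
For any technology, if $u$ is homogeneous of degree $\alpha\in[0,1)$ in $c$, then H\"older's inequality gives
\begin{equation*}
S_m=\Bigl(\sum_{n\ge m}\bigl(q_n\phi_n(1)\bigr)^{1/(1-\alpha)}\Bigr)^{1-\alpha}.
\end{equation*}
So on the boundary it matters how the growth of the reward is divided between consumption and wealth.
\end{rem*}

In the second class, no rate of convergence is imposed. There is one good, and wealth evolves according to
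\begin{equation*}
0\le w_{t+1}\le f(w_t-c_t,z_t,z_{t+1}),\qquad 0\le c_t\le w_t.
\end{equation*}
The savings problem of \cite{Toda} is the case in which $f$ is affine. Let $R(w,z,z')=f(w,z,z')/w$ be the average return, and define the matrix
\begin{equation*}
B(w,s)\coloneqq\bigl(P(z,z')\beta(z,z')R(w,z,z')^s\bigr).
\end{equation*}

\begin{asmp}\label{asmp:f}
Each $f(\cdot,z,z'):\R_+\to\R_+$ is continuous, increasing, and concave, with $R(\infty,z,z')>0$. Furthermore, $\rho(B(\infty,s))>1$ for some $s>0$.
\end{asmp}

By concavity, $R$ is decreasing in $w$. Assumption \ref{asmp:F} holds with $A=\min R(\infty,z,z')$ and $G=\max\{2,\max f(1,z,z')\}$. The function $s\mapsto\rho(B(w,s))$ is log-convex \cite{Kingman}, is less than one at $s=0$, and exceeds one at some $s>0$. Hence there is a unique $\vartheta(w)>0$ with
\begin{equation*}
\rho\bigl(B(w,\vartheta(w))\bigr)=1,
\end{equation*}
and $\vartheta$ is increasing and bounded. For $w\ge1$, define
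\begin{equation*}
\Phi(w)\coloneqq\exp\int_1^w\vartheta(s)\frac{\mathrm{d}s}{s}.
\end{equation*}

\begin{prop}\label{prop:one}
Suppose Assumptions \ref{asmp:P}, \ref{asmp:u}, and \ref{asmp:f} hold. Then $q_n\asymp1/\Phi(G^n)$ and $\theta=\lim_{w\to\infty}\vartheta(w)$. The value is finite if and only if
\begin{equation}
\int_1^\infty\max_{0\le c\le w}\left\{\frac{u(w,c)}{\Phi(w)}-\lambda\frac{c}{w}\right\}\frac{\mathrm{d}w}{w}<\infty \label{eq:integral}
\end{equation}
for some $\lambda>0$. In that case, an optimal policy exists provided that $\theta\ne1$.
\end{prop}

\begin{proof}
Along some cycle of regimes with positive probability, the product of the returns $R(\infty,z,z')$ exceeds one. Otherwise these products would be bounded along all possible paths, and we would have $\rho(B(\infty,s))\le\rho(B_0)<1$ for all $s>0$. Hence $\theta<\infty$.

Let $h(w)$ be the positive right Perron vector of $B(w,\vartheta(w))$, normalized to sum to one. Regard $\vartheta$ and $h$ as functions of the array of returns on the compact box between $R(\infty)$ and $R(1)$. The Perron root is simple, and by convexity its derivative in $s$ is positive at $s=\vartheta$. By the implicit function theorem, $\vartheta$ and $h$ are Lipschitz on this box. Their entries are also bounded away from zero.

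Put $\Psi(w,z)=\Phi(w)h_z(w)$ for $w\ge1$ and $\Psi(w,z)=0$ for $w<1$. Choose an integer $J\ge1$ with $(AG^J)^{\vartheta(1)}\ge\sup h/\inf h$, where the bounds are over all $z$ and $w\ge1$. For $n\ge J$, let
\begin{equation*}
\omega_n=\sum_{z,z'}\bigl(R(G^{n-J},z,z')-R(G^{n+2},z,z')\bigr).
\end{equation*}
This sequence is summable because $R$ is monotone. On $[G^{n-J},G^{n+2}]$, both $\vartheta$ and $h$ vary by $O(\omega_n)$.

Let $w\in\sX_n$ and $w'=f(w,z,z')\in[AG^n,G^{n+2}]$. By the choice of $J$, we have $\Psi(y,z')\le\Psi(w',z')$ for $y<G^{n-J}$. Since $\Phi$ is increasing,
\begin{align*}
\sup_{0\le y\le w'}\Psi(y,z')&=\Phi(w')h_{z'}(w)(1+O(\omega_n))\\
&=\Phi(w)R(w,z,z')^{\vartheta(w)}h_{z'}(w)(1+O(\omega_n)).
\end{align*}
Multiplying by $B_0(z,z')$ and summing over $z'$ gives $T_0\Psi=(1+O(\omega_n))\Psi$ on $\sX_n$. On the finitely many shells with $0\le n<J$, the error is bounded. Proposition \ref{prop:verify} now yields $q_n\asymp1/\Phi(G^n)$, and the formula for $\theta$ follows.

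Finally, $u(w,aw)/\Phi(w)\asymp q_n\phi_n(a)$ for $w\in\sX_n$ and $a\in[0,1]$. So, up to rescaling $\lambda$, the integral \eqref{eq:integral} and the series in \eqref{eq:series} converge together. The remaining claims follow from Theorem \ref{thm:solve}.
\end{proof}

\begin{rem*}
The asymptotic technology does not determine solvability. Take one regime, $\beta<1<\beta R$, and $\theta=\log(1/\beta)/\log R\in(0,1)$. For $b\ge0$, let
\begin{equation*}
f(k)=Rk\left(1+\frac{b}{\log(\mathrm{e}^2+k)}\right),
\end{equation*}
which is increasing and concave with asymptotic return $R$. Let the reward depend only on consumption, with $u(c)\asymp c^\theta(\log c)^{-\nu}$ for large $c$.

With $\chi=\theta b/\log R$, we have $\vartheta(w)=\theta-\chi/\log w+O((\log w)^{-2})$, so $q_n\asymp n^\chi G^{-n\theta}$. For large $n$ and $G^{-n/2}\le a\le1$, it follows that $q_n\phi_n(a)\asymp n^{\chi-\nu}a^\theta$. For smaller $a$, both sides are bounded by a summable sequence. By H\"older's inequality, $S_0<\infty$ if and only if $\sum_nn^{(\chi-\nu)/(1-\theta)}<\infty$. Therefore the value is finite and attained if and only if
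\begin{equation*}
\nu>1-\theta+\frac{\theta b}{\log R}.
\end{equation*}
The answer depends on $b$, although the matrices $B(\infty,s)$ do not. By Proposition \ref{prop:root}, no weight satisfies \eqref{eq:wessels} for any $b$ and $\nu$.
\end{rem*}

\begin{rem*}
Convertibility cannot be dropped from Theorem \ref{thm:main}. Keep $\beta$, $R$, and $u$ from the previous remark. Let there be two goods, trees and fruit, with $y_1,y_2\le Rk_1$, and let only fruit give utility. Fruit cannot be reinvested, so $v^*(\one)=\sum_t\beta^tu(R^t)$, which is finite if and only if $\nu>1$. However, $q_n\asymp G^{-n\theta}$, so $S_0<\infty$ whenever $\nu>1-\theta$.
\end{rem*}

\begin{rem*}
When $\theta=1$, the order of the capacities decides whether the value is finite, but not always whether it is attained. Take one regime and $u(c)=c$. Both $f(k)=k/\beta$ and $f(k)=k/\beta+k/(1+k)$ have $q_n\asymp G^{-n}$ and $0<\lambda^*<\infty$. Under the first, consuming everything at once is optimal. Under the second, lifetime reward is at most $w_0+\sum_t\beta^{t+1}k_t/(1+k_t)$, where $k_t=w_t-c_t$. The largest value of this bound is approached by postponing all consumption to a distant date. Reaching it requires never consuming, so no optimal plan exists.
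\end{rem*}

\begin{thebibliography}{99}

\bibitem{AlvarezStokey} F. Alvarez and N. L. Stokey. Dynamic programming with homogeneous functions. \emph{Journal of Economic Theory} 82 (1998), 167--189.

\bibitem{BrockGale} W. A. Brock and D. Gale. Optimal growth under factor augmenting progress. \emph{Journal of Economic Theory} 1 (1969), 229--243.

\bibitem{CSZ} J. H. Choi, M. S\^irbu, and G. \v{Z}itkovi\'c. Shadow prices and well-posedness in the problem of optimal investment and consumption with transaction costs. \emph{SIAM Journal on Control and Optimization} 51 (2013), 4414--4449.

\bibitem{FGS} G. Freni, F. Gozzi, and N. Salvadori. Existence of optimal strategies in linear multisector models with several consumption goods. MPRA Paper 20963, 2010.

\bibitem{GHH} F. Gutekunst, M. Herdegen, and D. Hobson. Optimal investment and consumption in a stochastic factor model. arXiv:2509.09452, 2025.

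\bibitem{vanHeeWessels} K. M. van Hee and J. Wessels. Markov decision processes and strongly excessive functions. \emph{Stochastic Processes and their Applications} 8 (1978), 59--76.

\bibitem{JonesManuelli} L. E. Jones and R. Manuelli. A convex model of equilibrium growth: Theory and policy implications. \emph{Journal of Political Economy} 98 (1990), 1008--1038.

\bibitem{KLSS} I. Karatzas, J. P. Lehoczky, S. P. Sethi, and S. E. Shreve. Explicit solution of a general consumption/investment problem. \emph{Mathematics of Operations Research} 11 (1986), 261--294.

\bibitem{Kingman} J. F. C. Kingman. A convexity property of positive matrices. \emph{Quarterly Journal of Mathematics} 12 (1961), 283--284.

\bibitem{KS} D. Kramkov and W. Schachermayer. Necessary and sufficient conditions in the problem of optimal investment in incomplete markets. \emph{Annals of Applied Probability} 13 (2003), 1504--1516.

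\bibitem{LeVanMorhaim} C. Le Van and L. Morhaim. Optimal growth models with bounded or unbounded returns: A unifying approach. \emph{Journal of Economic Theory} 105 (2002), 158--187.

\bibitem{Lippman} S. A. Lippman. On dynamic programming with unbounded rewards. \emph{Management Science} 21 (1975), 1225--1233.

\bibitem{McFadden} D. McFadden. The evaluation of development programmes. \emph{Review of Economic Studies} 34 (1967), 25--50.

\bibitem{Mostovyi} O. Mostovyi. Necessary and sufficient conditions in the problem of optimal investment with intermediate consumption. \emph{Finance and Stochastics} 19 (2015), 135--159.

\bibitem{Toda} A. A. Toda. Unbounded Markov dynamic programming with weighted supremum norm Perov contractions. arXiv:2310.04593, 2023.

\bibitem{Wessels} J. Wessels. Markov programming by successive approximations with respect to weighted supremum norms. \emph{Journal of Mathematical Analysis and Applications} 58 (1977), 326--335.

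\bibitem{Wiener} N. Wiener. The Dirichlet problem. \emph{Journal of Mathematics and Physics} 3 (1924), 127--146.

\end{thebibliography}

\end{document}
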